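# Multiple Descent on the Sphere Lasts for Order $D\log D$ Learning Stages in Ridgeless Regression with Neural Tangent and Laplace Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

On the sphere in $D$ dimensions, the replica theory of kernel regression predicts one learning stage for each polynomial degree, and each stage can produce a peak in the error. This picture is derived for a fixed degree as $D\to\infty$. We determine how far it extends. We study ridgeless regression with uniform inputs and noisy labels, for a class of kernels that contains the Laplace kernel and the neural tangent and Gaussian process kernels of bias-free ReLU networks of any fixed depth. For large $D$, we prove that the replica formula for the noise error is correct to within $e^{-cD}$ at every sample size $P\ge C^D$, with no Gaussian assumption. We then show that, for any fixed $A>2$, the noise error has
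$$\frac{D}{2\pi^2}\,(\log D+4\log\log D)+O(D)$$
peaks of height at least $D^{-A}$ in this range. Neither leading term depends on the kernel or the depth. After a stage of order $D\log D$, more data never raises the noise error by more than $D^{-A}$.

## Introduction

More data can make a kernel machine worse, and it can do so repeatedly. Canatar, Bordelon and Pehlevan [1] explained this with a replica formula for the generalization error, related to an earlier approximation for Gaussian processes [2]. For rotation invariant kernels on a sphere, including the neural tangent kernel (NTK) [3], their learning curve splits into stages. Degree $k$ is learned when the sample size $P$ is of order $D^k$, and label noise can produce a peak there. They also found that later stages are more strongly regularized. Their limit does not say whether the peaks ever stop, or how many there are in a given dimension.

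The rigorous results we know of cover two regimes. The first is $P\asymp D^k$ with $k$ fixed. Multiple descent appears there in the bounds of [4], the learning curve is known exactly [5, 6], and the effect of anisotropy has recently been determined [7]. Non-asymptotic forms of the replica formula [8, 9] assume concentration of quadratic forms in the features. On the sphere, this is verified with constants that grow with the degree.

The second regime is fixed $D$ and $P\to\infty$. For the NTK and the Laplace kernel, the formula predicts a noise error of about $1/D$ [10]. Interpolation is known to be inconsistent here [11], while the general upper bounds grow like $P^{2/(D-1)}$ up to logarithms [12, 13].

We show that multiple descent ends between these regimes, at $P=(\log D)^{(1+o(1))D}$. To locate the end, we first prove the replica formula for the noise error at all sample sizes beyond $C^D$. The proof replaces concentration of quadratic forms by a self-bounding inequality for the entries of the inverse Gram matrix. We then split the formula into a decreasing trend and an oscillation, and find the stage at which the trend takes over.

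## Results

### Setting

The inputs $\mathbf x_1,\dots,\mathbf x_P$ are independent and uniform on $\mathbb S^{D-1}$. The labels are values of a target $\bar f$ plus independent centered noise of variance $\sigma^2$. We fit the minimum norm interpolant for a kernel $K(\mathbf x\cdot\mathbf x')$. Its mean squared error $E_g(P)$ is the noise-free error plus $\sigma^2V(P)$, where
$$V(P)=\mathbb E\,\|\mathbf K^{-1}\mathbf k(\mathbf x)\|^2 .$$
Here $\mathbf K$ is the Gram matrix, $\mathbf x$ is an independent test point, and $\mathbf k(\mathbf x)_i=K(\mathbf x\cdot\mathbf x_i)$. We call $V$ the *noise error*.

The function $K(z)=\sum_jg_jz^j$, with $g_j\ge0$, does not depend on $D$. We call it *admissible* if there are a non-integer $s>0$ and a period $p\in\{1,2\}$ with the following properties.

1. On each residue class $r$ modulo $p$, either $g_j$ has a complete asymptotic expansion $j^{-1-s}(a_r+a_{r,1}j^{-1}+\cdots)$ with $a_r>0$, or $g_j=0$ for all large $j$. We call the class *active* in the first case, and set $a_r=0$ in the second.
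2. Some class is active, and $a_0\ne a_1$ if $p=2$.

The following kernels are admissible (Methods). The networks are fully connected, have no biases, and have any fixed number of hidden layers.

| Kernel | $s$ | $p$ |
|---|---|---|
| Laplace, any fixed bandwidth | $1/2$ | $1$ |
| ReLU neural tangent kernel | $1/2$ | $2$ |
| ReLU Gaussian process kernel | $3/2$ | $2$ |

### The Replica Formula at Exponential and Larger Sample Sizes

Let $\eta_k$ be the kernel eigenvalue on spherical harmonics of degree $k$, and let $N_k$ be its multiplicity. At zero ridge, the prediction of [1] for $V$ is $\gamma/(1-\gamma)$, where $\kappa>0$ and $\gamma$ are defined by
$$\kappa=\sum_k\frac{N_k\eta_k\,\kappa}{\kappa+P\eta_k},\qquad \gamma=\sum_k\frac{N_kP\eta_k^2}{(\kappa+P\eta_k)^2}.\tag{1}$$

**Theorem 1.** *For every admissible $K$ there are $c,C_0>0$ such that, for all large $D$,*
$$\sup_{P\ge C_0^D}\Big|V(P)-\frac{\gamma}{1-\gamma}\Big|\le e^{-cD},\qquad \limsup_{P\to\infty}\Big|V(P)-\frac{2s}{D-1}\Big|\le e^{-cD}.$$

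There is no upper limit on $P$. In particular, the plateau predicted in [10] is correct up to an error exponentially small in the dimension.

### The Number of Peaks and the Last Descent

The *number of peaks of height $\delta$* in a range of sample sizes is the largest $m$ for which the range contains $Q_0<P_1<Q_1<\dots<P_m<Q_m$ with
$$V(P_i)\ge\max\{V(Q_{i-1}),V(Q_i)\}+\delta\quad\text{for all }i.$$
Put
$$L_D=\frac{\log D+4\log\log D}{2\pi^2}.$$

**Theorem 2.** *Let $K$ be admissible and fix $A>2$. There are $C_0,C>0$ such that the following hold for all large $D$.*

1. *The number of peaks of height $D^{-A}$ in the range $P\ge C_0^D$ is $DL_D+O(D)$.*
2. *There is such a peak in the range $P\ge(e\,p\,L_D-C)^D$.*
3. *If $Q\ge P\ge(e\,p\,L_D+C)^D$, then $V(Q)\le V(P)+D^{-A}$.*

*For the kernels in the table, the same statements hold for $E_g/\sigma^2$ when $\sigma>0$ is fixed and $\bar f$ is linear with unit $L^2$ norm.*

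The last sentence covers the kernel and the type of target used in the network experiments of [1]. The condition $P\ge C_0^D$ omits only the first $O(D)$ degrees. The whole curve therefore has at least $DL_D-O(D)$ local maxima, and its last peak of height $D^{-A}$ occurs at degree $pDL_D+O(D)$.

The constants have a simple origin. As a function of $u=\log(P/\kappa)$, each degree contributes a logistic step of unit width to Eq. (1). Near degree $yD$, the steps repeat with spacing about $p/y$. They overlap when $y$ is large, and the poles of the logistic function at $\pm i\pi$ leave an oscillation in $d\gamma/du$ of order
$$D^{-1}y^2e^{-2\pi^2y/p}.$$
The remaining part of $d\gamma/du$ is negative and of order $(Dy)^{-2}$. The two balance at $y=pL_D+O(1)$. Until then there is one peak for every $p$ degrees, so $p$ cancels from the count.

## Discussion

The stages of [1] remain distinguishable far beyond the limit in which they were derived, even at degrees larger than the dimension. At any fixed inverse polynomial resolution, they produce no peaks past a degree of order $D\log D$. Depth changes the regularization of the first few stages [1], but it changes neither leading term in the number of peaks.

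The late peaks are small and occur at very large sample sizes, so Theorem 2 describes the limit of the phenomenon and is not a prediction for practical datasets. We do not bound the number of peaks below $C_0^D$, and we do not exclude fluctuations smaller than every power of $1/D$. The proofs use uniform inputs and zero ridge. Kernels that are analytic at $z=1$, such as the Gaussian kernel, are not admissible.

## Methods

Constants $c,C>0$ and implied constants depend only on $K$ and $A$, and $D$ is sufficiently large. For Theorem 1, take $A=3$.

### The spectrum at high degree

Let $Z_k$ be the Gegenbauer polynomial with $Z_k(1)=1$, and let $\bar\eta_k=N_k\eta_k$. With $z=\mathbf x\cdot\mathbf x'$, we have $K=\sum_k\bar\eta_kZ_k$, $\eta_k=\mathbb E[K(z)Z_k(z)]$, $|Z_k|\le1$, and $\mathbb E[Z_kZ_l]=\delta_{kl}/N_k$. Put
$$\nu_k=k+\tfrac{D-2}2,\qquad b=\tfrac{D-1}2+s,\qquad q=b/\nu .$$
Then $N_k=N(\nu_k)$, where
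$$N(\nu)=\frac{2\nu}{(D-2)!}\prod_{j=1}^{D-3}\Big(\nu-\tfrac{D-2}{2}+j\Big).$$
The $D-2$ linear factors have mean $\nu$. The inequalities between means and Stirling's formula give
$$(\log N)'\ge\frac D{2\nu},\qquad \nu N(\nu)\le\Big(\frac{3\nu}D\Big)^{D-1}\qquad(\nu\ge\nu_0),\tag{2}$$
and $(\log N)'\le2D/\nu$ for $\nu\ge D$. For $1\le y=\nu/D\le D$, we also have
$$(\nu N(\nu))^{1/D}=e\,y\,\big(1+O(y^{-2}+D^{-1}\log D)\big).\tag{3}$$

The use of endpoint singularities to find the spectrum follows [14, 15]. We need a version that is uniform in $D$ and analytic in the degree.

**Lemma 1.** *Fix an integer $I>A$. For each active class $r$ there is a function $\tilde\eta_r$, analytic and nonzero on $\operatorname{Re}\nu>2D$ and positive for real $\nu$, such that*
$$\eta_k=\tilde\eta_r(\nu_k)\big(1+O((D/\nu_k^2)^I)\big)\qquad(k\equiv r \bmod p,\ \nu_k\ge4D).$$
*Inactive degrees in this range have $\eta_k=0$. With $t_r=-\log\tilde\eta_r$ and $\epsilon=|q|^4+|q|^2/D$,*
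$$t_r'=2q\big(1+\tfrac13q^2+O(\epsilon)\big),\qquad (\log N\tilde\eta_r)'=-\frac{1+2s+2(1+s)q^2+O(\epsilon)}{\nu}.\tag{4}$$
*For real $\nu$, we have $N\tilde\eta_r\asymp D^s\nu^{-1-2s}$ and $\tilde\eta_r/\tilde\eta_{r'}=(a_r/a_{r'})(1+O(1/D))$.*

*Proof.* By Rodrigues' formula, $\mathbb E[z^jZ_k]$ is nonnegative, and it vanishes unless $j\ge k$ and $j\equiv k$ modulo 2. The same formula and a beta integral show that the function
$$\Gamma(-\alpha)(1-z)^\alpha=\sum_j\Gamma(j-\alpha)\,z^j/j!$$
has eigenvalues
$$e_\alpha(k)=2^\alpha\,\frac{\Gamma(\frac{D-1}2+\alpha)\,\Gamma(D-1)}{\Gamma(\frac{D-1}2)}\;\frac{\Gamma(k-\alpha)}{\Gamma(k+D-1+\alpha)} .$$
On class $r$, admissibility gives
$$g_j=\sum_{i<I}a'_{r,i}\frac{\Gamma(j-s-i)}{j!}+O\Big(\frac{\Gamma(j-s-I)}{j!}\Big),\qquad a'_{r,0}=a_r.$$
Hence $\eta_k=\sum_{i<I}a'_{r,i}e_{s+i}(k)+O(e_{s+I}(k))$. Define $\tilde\eta_r$ to be the finite sum, as a function of $\nu$. Since
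$$\frac{e_{\alpha+1}}{e_\alpha}=\frac{D-1+2\alpha}{(k-\alpha-1)(k+D-1+\alpha)},$$
we get $\tilde\eta_r=a_re_s(1+\rho_r)$, where $\rho_r$ is rational, $\rho_r=O(D/|\nu|^2)$ and $\rho_r'=O(D/|\nu|^3)$. Together with $\Gamma(x+\alpha)/\Gamma(x)\asymp x^\alpha$, this proves everything except Eq. (4).

Up to constant factors,
$$e_s=\frac{\Gamma(\nu+\frac12-b)}{\Gamma(\nu+\frac12+b)},\qquad N=\nu\,\frac{\Gamma(\nu+\frac12+b')}{\Gamma(\nu+\frac12-b')},\qquad b'=b-1-s.$$
Using $(\log\Gamma)''(x+\frac12)=1/x+O(|x|^{-3})$, we find
$$t_r'=\log\frac{1+q}{1-q}+O\Big(\frac D{|\nu|^3}\Big),\qquad(\log N\tilde\eta_r)'=\frac1\nu-\int_{b'}^b\frac{2\nu\,dx}{\nu^2-x^2}+O\Big(\frac D{|\nu|^3}\Big).$$
Expanding in $q$ gives Eq. (4). ∎

By Cauchy's estimate, Eq. (4) may be differentiated in the region $\operatorname{Re}\nu\ge4D$, $|\operatorname{Im}\nu|\le\operatorname{Re}\nu$.

### Reduction to a band of degrees

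Let $n=P+1$. From now on $\mathbf K$ is the Gram matrix of $n$ points, with $\mathbf x_1$ as the test point. With $M=\mathbf K^{-1}$, block inversion gives
$$1+V(P)=\mathbb E\,\|M\mathbf e_1/M_{11}\|^2 .\tag{5}$$
Almost sure invertibility is checked in Lemma 2.

Define $\mu$ by $\mu N(\mu)=n$. For $C_0$ large, Eq. (2) gives $\mu\ge8D$. Fix a small $\varepsilon\le10^{-3}$. Split $K=K_{\rm lo}+K_{\rm mid}+K_{\rm hi}$ according to whether $\nu_k$ lies below, in, or above $[(1-\varepsilon)\mu,(1+\varepsilon)\mu]$. Neither $V$ nor $\gamma$ changes when the kernel is rescaled, so in this subsection and the next we normalize $K_{\rm hi}(1)=1$.

Eq. (2) and Lemma 1 give
$$\sum_{\rm lo}N_k\le ne^{-\varepsilon D/2},\qquad \tau:=K_{\rm mid}(1)\le C\varepsilon,\qquad \max_{\rm mid}n\eta_k\le Ce^{4\varepsilon D},\tag{6}$$
with $C$ independent of $\varepsilon$. For $\xi\ge1$, let $K_\xi$ be the part of $K$ with $\nu_k>\xi\mu$. In the same way, $K_\xi(1)\asymp\xi^{-2s}$, and the eigenvalues of $K_\xi$ satisfy $n\eta_k\le C\xi^{-D/2}K_\xi(1)$. By orthogonality of the $Z_k$,
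$$\mathbb E\,\|\mathbf K_\xi/K_\xi(1)-\mathbf I\|_F^2\le Cn\,\xi^{-D/2}.\tag{7}$$

**Lemma 2.** *Let $R=(\mathbf I+\mathbf K_{\rm mid})^{-1}$. Then $1+V(P)=\mathbb E[(R^2)_{11}/R_{11}^2]+O(e^{-cD})$.*

*Proof.* Write $\|X\|_{(j)}=(n^{-1}\mathbb E\operatorname{tr}|X|^j)^{1/j}$. Since $\mathbf K\succeq\mathbf K_\xi$, Eq. (7) shows that the expected fraction of eigenvalues of $\mathbf K$ below $K_\xi(1)/2$ is at most $C\xi^{-D/2}$. Thus $\mathbf K$ is almost surely invertible and $\|M\|_{(8)}\le C$.

Let $R'=(\mathbf I+\mathbf K_{\rm mid}+\mathbf K_{\rm lo})^{-1}$. Then $R'-M=M(\mathbf K_{\rm hi}-\mathbf I)R'$. The matrix $R-R'$ has norm at most 1 and rank at most $ne^{-\varepsilon D/2}$. Cauchy–Schwarz and Eq. (7) with $\xi=1+\varepsilon$ give $\|M-R\|_{(1)}\le e^{-cD}$. Interpolating with the eighth moment, and reducing $c$, gives
$$\|M-R\|_{(4)}\le e^{-cD}.$$

Next we bound $v=1/M_{11}$, the posterior variance at $\mathbf x_1$. Let $v'$ be the posterior variance given only $m=\lfloor P/10\rfloor$ points, and let $\mathbf K'$ be the Gram matrix of those points and $\mathbf x_1$. A ridge $\lambda$ increases the posterior variance, so
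$$\frac{v'}{\lambda+v'}\le[\mathbf K'(\mathbf K'+\lambda)^{-1}]_{11}.$$
For $0<\xi\le1$, the modes with $\nu_k\le\xi\mu$ number at most $n\xi^{D/2}$. The other modes have total weight at most $CD^s\xi^{-2s}$. This follows from Lemma 1 if $\xi\mu\ge4D$, and otherwise from the fact that the unnormalized $K(1)$ is a constant.

We bound $\operatorname{tr}\mathbf K'(\mathbf K'+\lambda)^{-1}$ by the rank of the first part plus $\lambda^{-1}$ times the trace of the second. For $\lambda\ge1$ and $\xi=\lambda^{-1/(4s)}$, exchangeability then gives
$$\Pr(v'>\lambda)\le C\big(\xi^{D/2}+D^s\xi^{-2s}/\lambda\big)\le CD^s\lambda^{-1/2}.$$
The variable $v$ is at most the minimum of $v'$ over ten disjoint batches. Given $\mathbf x_1$, these ten variables are independent, and by symmetry their law does not depend on $\mathbf x_1$. Hence $\Pr(v>\lambda)\le CD^{10s}\lambda^{-5}$ and $\mathbb Ev^4\le D^C$.

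Finally, $\|R\mathbf e_1\|\le1$ and $R_{11}\ge1/(1+\tau)\ge1/2$, so
$$\|M\mathbf e_1/M_{11}-R\mathbf e_1/R_{11}\|\le3v\,\|(M-R)\mathbf e_1\|.$$
By exchangeability, $\mathbb E\|(M-R)\mathbf e_1\|^4\le\|M-R\|_{(4)}^4$. Cauchy–Schwarz and Eq. (5) finish the proof. ∎

### Concentration of the inverse Gram matrix

**Lemma 3.** *If $\nu_k\ge4D$ and $\sin\theta\ge D/(8\nu_k)$, then $|Z_k(\cos\theta)|\le\sqrt2\,e^{-D/384}$.*

*Proof.* The function $Z(\theta)=Z_k(\cos\theta)$ satisfies
$$Z''+(D-2)\cot\theta\,Z'+\ell Z=0,\qquad \ell=k(k+D-2)\in[\nu_k^2/2,\nu_k^2].$$
Let $\theta_1=D/(8\nu_k)$ and $\rho=-Z'/Z$. Then $\rho(0)=0$ and $\rho'=\ell+\rho^2-(D-2)\rho\cot\theta$. On $(0,\theta_1]$ the right side is negative when $\rho=\sqrt\ell$, so $\rho<\sqrt\ell$ there.

Also $(\rho\sin^{D-2}\theta)'\ge\ell\sin^{D-2}\theta\cos\theta$, so $\rho\ge\ell\sin\theta/(D-1)$. Integrating gives $0<Z(\theta_1)\le e^{-D/384}$. The energy $Z^2+Z'^2/\ell$ is at most $2Z(\theta_1)^2$ at $\theta_1$ and is nonincreasing on $(0,\pi/2]$. Parity covers the remaining angles. ∎

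We will use the following inequality. If $X$ is a function of independent variables and $X_j$ does not depend on the $j$th of them, then
$$\|X-\mathbb EX\|_4\le C\,\Big\|\Big(\sum_j(X-X_j)^2\Big)^{1/2}\Big\|_4 .\tag{8}$$
To see this, let $\mathbb E_j$ condition on the first $j$ variables. The martingale differences of $X$ are $(\mathbb E_j-\mathbb E_{j-1})(X-X_j)$. Burkholder's inequality [16] bounds the left side by a constant times the $L^4$ norm of their square function. Stein's inequality [17] states that $\|(\sum_j|\mathbb E_jY_j|^2)^{1/2}\|_4\le C\|(\sum_j|Y_j|^2)^{1/2}\|_4$ for any filtration and any $Y_j$, and this removes the conditional expectations.

**Lemma 4.** *If $\varepsilon$ is small enough, then $\operatorname{Var}R_{11}\le e^{-cD}$.*

*Proof.* Let $B_{ij}=R_{ij}^2$ for $i\ne j$, and $B_{ii}=0$. The $i$th row sum is
$$(R^2)_{ii}-R_{ii}^2\le R_{ii}(1-R_{ii})\le\tau.$$
Thus $\|B^2\|_F\le\tau\|B\|_F$ for every dataset. Exchangeability gives $\mathbb E[(B^2)_{12}^2]\le\tau^2\,\mathbb ER_{12}^4$.

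Deleting point $j\ge3$ changes $R_{12}$ by $R_{1j}R_{j2}/R_{jj}$. The squares of these changes sum to at most $4(B^2)_{12}$. Applying Eq. (8) conditionally on $\mathbf x_1,\mathbf x_2$ gives
$$\|R_{12}-\mathbb E[R_{12}\mid\mathbf x_1,\mathbf x_2]\|_4\le C\sqrt\tau\,\|R_{12}\|_4 .$$

Let $\mathcal C$ be the posterior covariance of $K_{\rm mid}$ with unit ridge, given $\mathbf x_3,\dots,\mathbf x_n$. Let $\bar{\mathcal C}$ be its mean, evaluated at $(\mathbf x_1,\mathbf x_2)$. The leading $2\times2$ block of $R$ is the inverse of $\mathbf I+[\mathcal C(\mathbf x_i,\mathbf x_j)]_{i,j\le2}$. So $\mathcal C(\mathbf x_1,\mathbf x_2)=-\Delta R_{12}$, where the determinant $\Delta$ lies in $[1,1+3\tau]$. Therefore
$$\|R_{12}\|_4\le\|\bar{\mathcal C}\|_4+(3\tau+C\sqrt\tau)\|R_{12}\|_4 .$$
We fix $\varepsilon$ so that the last coefficient is at most $1/2$. Then $\|R_{12}\|_4\le2\|\bar{\mathcal C}\|_4$.

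By rotation invariance and $0\preceq\mathcal C\preceq K_{\rm mid}$, we have $\bar{\mathcal C}=\sum_{\rm mid}N_kc_kZ_k$ with $0\le c_k\le\eta_k$. Hence $|\bar{\mathcal C}|\le1$, and $n\mathbb E\bar{\mathcal C}^2\le Ce^{4\varepsilon D}$ by Eq. (6).

Let $\theta$ be the angle between $\mathbf x_1$ and $\mathbf x_2$. Lemma 3 gives $\bar{\mathcal C}^2\le2e^{-D/192}$ unless $\sin\theta<D/(4\mu)$. Since $\sin^2\theta$ has the ${\rm Beta}(\frac{D-1}2,\frac12)$ law, this exception has probability at most $(D/4\mu)^{D-1}$. By Eq. (2), that is at most $(3/4)^{D-1}/n$. So
$$n\,\mathbb E\bar{\mathcal C}^4\le(3/4)^{D-1}+Ce^{4\varepsilon D-D/192}\le e^{-cD}.$$

Finally, $\mathbb E[R_{11}\mid\mathbf x_1]$ is constant by symmetry, and deleting point $j$ changes $R_{11}$ by $R_{1j}^2/R_{jj}$. The Efron–Stein inequality gives $\operatorname{Var}R_{11}\le4n\,\mathbb ER_{12}^4$. ∎

**Proof of the first bound in Theorem 1.** The remaining argument is the usual leave-one-out calculation [18]. Let $\psi_i$ be the feature vector of $\mathbf x_i$ for $K_{\rm mid}$, so that $\|\psi_i\|^2=\tau$, and let $\Sigma=\mathbb E\psi_i\psi_i^\top$. Put $G=(\mathbf I+\sum_i\psi_i\psi_i^\top)^{-1}$, and let $G'$ omit $i=1$. Then
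$$1/R_{11}=1+\psi_1^\top G'\psi_1,\qquad \mathbf I-\mathbb EG=n\,\mathbb E[R_{11}G'\psi_1\psi_1^\top].$$

Let $m=\mathbb ER_{11}$ and $H=\Sigma(\mathbf I+nm\Sigma)^{-1}$. We have $\|nH\|\le2$ and $nmH\Sigma=\Sigma-H$. Take the trace of the second identity against $H$, and replace $R_{11}$ by $m$ using Lemma 4. This gives
$$\operatorname{tr}H=\mathbb E\operatorname{tr}\Sigma G'+\mathbb E\operatorname{tr}H(G-G')+O(e^{-cD}).$$
The middle term is at most $\|\Sigma\|\le e^{-cD}$ in absolute value, by Eq. (6). The first identity and Lemma 4 now yield
$$1/m=1+\varphi(1/m)+O(e^{-cD}),\qquad \varphi(x)=\sum_{\rm mid}\frac{\bar\eta_k\,x}{x+n\eta_k}.$$

For $x\ge1/2$ we have $0\le\varphi'\le\tau\le1/2$ and $|\varphi''|\le C$. Let $\kappa_\lambda$ solve $\kappa_\lambda=\lambda+\varphi(\kappa_\lambda)$. Lemma 4 and the calculation above apply equally to $K_{\rm mid}/\lambda$ for $\lambda\in[1,2]$. Hence
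$$\mathbb E[(\lambda+\mathbf K_{\rm mid})^{-1}]_{11}=1/\kappa_\lambda+O(e^{-cD}).$$
Both the left side and $1/\kappa_\lambda$ have bounded second derivatives in $\lambda$. A difference quotient with step $e^{-cD/2}$ therefore gives
$$\mathbb E(R^2)_{11}=\frac1{\kappa_1^2\,(1-\varphi'(\kappa_1))}+O(e^{-cD/2}).$$
By Lemmas 2 and 4, after reducing $c$,
$$1+V=\frac1{1-\varphi'(\kappa_1)}+O(e^{-cD}).$$

It remains to restore the other degrees. On $[1/2,3]$, the right side of the equation for $\kappa$ in Eq. (1) differs from $1+\varphi$ by $O(e^{-cD})$, and the same holds for its derivative. Indeed, the low degrees contribute $O(\sum_{\rm lo}N_k/n)$, the high degrees contribute $1+O(\max_{\rm hi}n\eta_k)$, and replacing $n$ by $P$ costs $O(1/P)$. So the unique positive root is $\kappa=\kappa_1+O(e^{-cD})$. The derivative at that root is $\gamma$, so $\gamma=\varphi'(\kappa_1)+O(e^{-cD})$. ∎

### Trend and oscillation of the replica curve

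We return to the original normalization of $K$. Let $S(x)=1/(1+e^{-x})$ and $u=\log(P/\kappa)$. Eq. (1) becomes
$$\kappa(u)=\sum_k\bar\eta_k\,S(-\log\eta_k-u),\qquad\gamma=-(\log\kappa)',\qquad \frac{d\log P}{du}=1-\gamma>0 .$$
Define $\tilde\kappa$ by the same sum over active degrees with $\nu_k\ge4D$, with $\tilde\eta_r(\nu_k)$ in place of $\eta_k$. Let $\tilde\gamma=-(\log\tilde\kappa)'$.

Let $\mu_r(u)$ solve $t_r(\mu_r)=u$. From now on, $\mu$ denotes $\mu_{r_0}$ for one fixed active class $r_0$. Put
$$y=\mu/D,\qquad h=t_{r_0}'(\mu)\asymp1/y,\qquad \omega=2\pi/p .$$
We assume $y\ge\Lambda$ for a large constant $\Lambda$. The implied constants in this subsection do not depend on $\Lambda$.

Each term of $\kappa$ is at most $N_ke^{-u}$. So the degrees with $\nu_k\le\mu/2+2$ contribute at most $C2^{-D/2}\mu N(\mu)e^{-u}$ to $\kappa$, to $\tilde\kappa$, and to their first two derivatives. Applying Lemma 1 to the other degrees gives
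$$\kappa\asymp D^s\mu^{-2s},\qquad P\asymp\mu N(\mu),\qquad\gamma-\tilde\gamma=O\big((D/\mu^2)^I+2^{-D/2}\big).\tag{9}$$

Define the density $w_r(u)=N\tilde\eta_r/(p\,t_r')$, evaluated at $\mu_r(u)$. Differentiating Eq. (4) gives $t_r''/t_r'=-(1+\frac23q^2+O(\epsilon))/\nu$. Hence, with $q=b/\mu_r$,
$$(\log w_r)'=-\frac sb-\frac{2(1+s)q^2+O(\epsilon)}{3b},\qquad(\log w_r)''=\frac{2(1+s)}{3\mu_r^2}\big(1+O(q^2+1/D)\big).\tag{10}$$

Lemma 1 also gives $\mu_r=\mu+O(y)$, $w_r\asymp\kappa/D$, and $w_r/w_{r'}=(a_r/a_{r'})(1+O(1/D))$. Put $o_r=r+(D-2)/2$. Define $W>0$ and a continuous phase $\vartheta$ by
$$W e^{i\vartheta}=\sum_{r\ \rm active}w_r\,e^{i\omega(\mu_r-o_r)} .$$
When two classes are active, $a_0\ne a_1$ prevents cancellation, so $W\asymp\kappa/D$ in all cases. Each summand has logarithmic derivative $(i\omega/h)(1+O(1/D))$ in $u$. Therefore
$$d\vartheta/d\mu=\omega\,(1+O(1/D)).\tag{11}$$

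**Lemma 5.** *Evaluate $\mu,y,h,\vartheta$ at a real point $u_0$ with $y\ge\Lambda$.*

*(a) We have $\tilde\gamma(u_0)=s/b+O(D^{-1}y^{-2}+2^{-D/2})$.*

*(b) If $\log^2D\le y\le D^A$, then $\tilde\gamma'(u_0)<0$.*

*(c) If $y\le\log^2D$, there are positive numbers $\mathcal T\asymp(Dy)^{-2}$ and $\mathcal A\asymp D^{-1}y^2e^{-\pi\omega y}$ such that, for complex $|\zeta|\le10$,*
$$-\tilde\gamma'(u_0+h\zeta/\omega)=\mathcal T\,\big(1+O(1/y)\big)+\mathcal A\,\big(\sin(\zeta+\vartheta)+O(1/y)\big).$$

*Proof.* Let $f_r(\nu)=N(\nu)\tilde\eta_r(\nu)S(t_r(\nu)-u)$. Choose $x_r$ within distance 1 of $\mu/2$ and midway between two points of $o_r+p\mathbb Z$. We compare $\tilde\kappa$ with
$$\kappa_0(u)=\sum_r\frac1p\int_{x_r}^\infty f_r\,d\nu=\sum_r\int_{t_r(x_r)}^\infty w_r(t)\,S(t-u)\,dt .$$
In the bounds below, $\kappa$ means $\kappa(u_0)$.

*The trend.* For complex $|u-u_0|\le1$, the factor $S(t-u)$ has argument in $[-1,1]$ and modulus comparable to $S(t-u_0)$. So $|\kappa_0(u)|\asymp\kappa$, and the weights $w_r(t)S(t-u)\,dt/\kappa_0(u)$ define an average $\langle\cdot\rangle$ of bounded total variation.

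Put $\chi=(\log w_r)'+s/b$. Integration by parts gives
$$(\log\kappa_0)'=-s/b+\langle\chi\rangle+O(2^{-D/2}),$$
$$(\log\kappa_0)''=\langle\chi'\rangle+\langle\chi^2\rangle-\langle\chi\rangle^2+O(2^{-D/2}),$$
where the errors are boundary terms. By Eq. (10), $\chi=O(D^{-1}y^{-2})$ and $0<\chi'\le C\mu^{-2}$ on the range of integration.

Suppose $y\le D^A$. Then $(\log\kappa_0)''=O(\mu^{-2})$ on the disc. At $u=u_0$ the weights are positive, and a constant fraction of their mass lies where $\mu_r(t)\in[2\mu,3\mu]$. Thus
$$\mathcal T:=(\log\kappa_0)''(u_0)\asymp\mu^{-2}.$$
By Cauchy's estimate, $(\log\kappa_0)''=\mathcal T(1+O(1/y))$ for $|u-u_0|\le11h/\omega$.

*The oscillation.* Now let $y\ge\Lambda$ be arbitrary, and write $u=u_0+h\zeta/\omega$ with $|\zeta|\le11$. Then $|u-u_0|\le1/2$. Consider the half-strip $\operatorname{Re}\nu\ge x_r$, $|\operatorname{Im}\nu|\le2\pi/h$. Since $|t_r''|\le CD/\mu^2$ there,
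$$t_r(a+iv)=t_r(a)+iv\,t_r'(a)+O(1/D).$$
If $|t_r(a)-u_0|>2$, then $|\operatorname{Re}(t_r-u)|\ge1$. Otherwise $\nu=\mu+O(y)$ and $t_r(\nu)=u_0+h(\nu-\mu_r)+O(1/D)$.

The poles of $S$ are the odd multiples of $i\pi$, and each has residue 1. So $t_r-u$ stays at distance at least 1 from these poles on the boundary of the half-strip. By Rouché's theorem, $f_r$ has exactly two poles inside it. They are
$$\nu_\pm=\mu_r+\zeta/\omega\pm i\pi/h+O(y/D),$$
with residues $p\,w_r(u_0)(1+O(1/D))$.

Let $E_\pm(\nu)=e^{\pm i\omega(\nu-o_r)}$. Let $\partial_\pm$ be the upper and lower boundary paths from $x_r$ to infinity. The residue theorem for $f_r(\nu)\cot(\pi(\nu-o_r)/p)$ gives the Abel–Plana identity [19]
$$\sum_{\substack{\nu\in o_r+p\mathbb Z\\ \nu>x_r}}f_r(\nu)-\frac1p\int_{x_r}^\infty f_r=\frac1p\sum_\pm\Big[\pm2\pi i\operatorname*{Res}_{\nu_\pm}\frac{f_rE_\pm}{1-E_\pm}+\int_{\partial_\pm}\frac{f_rE_\pm}{1-E_\pm}\Big].$$
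Write $\tilde\kappa=\kappa_0+U_1+U_2$. Here $U_1$ collects the residues, and $U_2$ collects the boundary integrals and the terms with $\nu_k<x_r$. Put $\beta=e^{-\pi\omega/h}$.

On the horizontal edges we have $|E_\pm|=\beta^2$ and $|N\tilde\eta_r(a+iv)|\le CN\tilde\eta_r(a)$. There we also have $|S|\le CS(t_r(a)-u_0)$ and $|S'|+|S''|\le Ce^{-|t_r(a)-u_0|}$. The last function has integral $O(\mu/D)$ in $a$. On the vertical edge, $E_\pm$ is negative, and $f_r$ and its $u$-derivatives are $O(2^{-D/2}\kappa/\mu)$. Therefore
$$|U_2|\le C\kappa\,(\beta^2+2^{-D/2}),\qquad|U_2'|+|U_2''|\le C\kappa\,(\beta^2/D+2^{-D/2}).\tag{12}$$

The location of the poles gives $|U_1|\le C\kappa e^{-cy}/D$. For $|\zeta|\le10$, each derivative of $U_1$ in $u$ costs a factor $O(y)$ by Cauchy's estimate. These bounds, Eq. (12) and the estimates for the trend prove (a) and (b).

For $y\le\log^2D$, the location of the poles gives the sharper form
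$$U_1=-4\pi\beta W\,\big(\sin(\zeta+\vartheta)+O(y/D+\beta)\big).$$
Let $X=(U_1+U_2)/\kappa_0$. Both $\kappa_0'/\kappa_0$ and $\kappa_0''/\kappa_0$ are $O(1/D)$, and $2^{-D/2}$ is negligible in this range. So $X=O(\beta)$, $X'=O(\beta y/D)$, and
$$(\log(1+X))''=\frac{4\pi\beta W}{\kappa_0(u_0)}\,\frac{\omega^2}{h^2}\,\big(\sin(\zeta+\vartheta)+O(1/y)\big).$$
Let $\mathcal A$ be the prefactor. Eq. (4) gives $1/h=y+O(1)$, so $\mathcal A$ has the stated order. Adding $(\log\kappa_0)''$ proves (c). ∎

**Proof of the second bound in Theorem 1.** Let $P\to\infty$ in Eq. (9) and Lemma 5(a), and use the first bound. The limiting value is $(s/b)/(1-s/b)=2s/(D-1)$. ∎

### Counting the peaks

**Proof of Theorem 2.** By Eqs. (3) and (9), we can choose $C_0$ so that $P=C_0^D$ corresponds to a bounded value $y\ge\Lambda$. Theorem 1 and Eq. (9) then give, uniformly for $P\ge C_0^D$,
$$V(P)=\frac{\tilde\gamma}{1-\tilde\gamma}+o(D^{-A}).\tag{13}$$
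Here $\tilde\gamma=O(1/D)$, and consecutive integers $P$ are exponentially close in $u$.

In Lemma 5(c), $\mathcal A/\mathcal T\asymp Dy^4e^{-2\pi^2y/p}$. This expression decreases in $y$ and is of order 1 at $y_*=pL_D$. Choose a large constant $C_1$ and consider three ranges.

*The range $\Lambda\le y\le y_*-C_1$.* For $\Lambda$ and $C_1$ large, $-\tilde\gamma'/\mathcal A$ is within $1/20$ of $\sin(\zeta+\vartheta)$ on $|\zeta|\le10$. By Cauchy's estimate, the same holds for the $\zeta$-derivatives on $|\zeta|\le9$. So $\tilde\gamma'$ has exactly one zero, a simple one, each time $\vartheta$ passes between consecutive odd multiples of $\pi/2$.

By Eq. (11), $\tilde\gamma$ has $Dy_*/p+O(D)=DL_D+O(D)$ local maxima in this range. Between consecutive critical points it changes by at least
$$c\,\mathcal Ah\ge c\,\mathcal Th\ge cD^{-2}(\log D)^{-3}.$$
Since $A>2$, Eq. (13) turns all but $O(D)$ of these maxima into peaks of $V$ of height $D^{-A}$ with $P\ge C_0^D$. These include the maxima near $y_*-C_1-1$.

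*The range $|y-y_*|\le C_1$.* Here $\mathcal A\asymp\mathcal T$ and $y\to\infty$. On each disc, $-\tilde\gamma'/\mathcal A$ is a constant plus $\sin(\zeta+\vartheta)+o(1)$. The preceding argument, applied to $\tilde\gamma''$, shows that $\tilde\gamma''$ has $O(D)$ zeros in this range. By Rolle's theorem, so does $\tilde\gamma'$.

*The range $y\ge y_*+C_1$.* By Lemma 5(b,c), $\tilde\gamma$ decreases until $y=D^A$. From there on it stays within $O(D^{-2A})$ of $s/b$, by Lemma 5(a). By Eq. (13), every rise of $V$ in this range is $o(D^{-A})$.

By Eq. (13), each peak of $V$ of height $D^{-A}$ forces its own local maximum of $\tilde\gamma$ between the two adjacent valleys. At most one of these peaks has a valley in the third range. This gives the matching upper bound and proves part 1.

Eqs. (3) and (9) show that $y=y_*+O(1)$ corresponds to $P^{1/D}=e\,p\,L_D+O(1)$. This proves parts 2 and 3.

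Finally, let $\bar f$ be linear with unit norm. Its noise-free interpolant is its orthogonal projection, in the kernel's Hilbert space, onto the span of the functions $K(\mathbf x_i\cdot\,)$. This span contains
$$\frac1{P\eta_1}\sum_i\bar f(\mathbf x_i)K(\mathbf x_i\cdot\,),$$
which has mean $\bar f$ and variance at most $K(1)/(P\eta_1^2)$ in the Hilbert norm. The noise-free error is therefore at most $K(1)^2/(P\eta_1^2)$. For the kernels in the table $g_1>0$, and $\eta_1\ge g_1/D$. So this error is $O(D^2/P)$, and Eq. (13) also holds for $E_g/\sigma^2$. ∎

### Admissibility of the examples

We use Darboux's theorem [19] in the following form. Suppose a function is analytic on the closed unit disc except at $\pm1$, and near those points is a convergent power series in $\sqrt{1\mp z}$. Then its Taylor coefficients have a complete asymptotic expansion, obtained by expanding the odd powers of $\sqrt{1\mp z}$ term by term.

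The Laplace kernel $\exp(-a\sqrt{1-z})$ has positive coefficients and is singular only at $z=1$. It is admissible with $s=1/2$ and $p=1$.

For ReLU networks, let
$$\alpha_0(z)=1-\pi^{-1}\arccos z,\qquad\alpha_1(z)=z\alpha_0(z)+\pi^{-1}\sqrt{1-z^2}.$$
Up to scaling, the kernels with $L$ hidden layers are given by $K_0^{\rm GP}=K_0^{\rm NT}=z$ and
$$K_L^{\rm GP}=\alpha_1(K_{L-1}^{\rm GP}),\qquad K_L^{\rm NT}=K_L^{\rm GP}+K_{L-1}^{\rm NT}\,\alpha_0(K_{L-1}^{\rm GP}).$$
Both $\alpha_1$ and $\alpha_0=\alpha_1'$ have nonnegative coefficients. The first two coefficients of $\alpha_1$ are positive and $\alpha_1(1)=1$, so $|\alpha_1|<1$ on the closed disc except at $1$. Thus the kernels are singular only at $\pm1$.

Near $1$, put $v=\sqrt{1-z}$. The functions $\alpha_0$, $\alpha_1$ and $\sqrt{1-\alpha_1}=v+O(v^2)$ are convergent series in $v$. By induction,
$$K^{\rm GP}_L=1-v^2+\frac{2\sqrt2\,L}{3\pi}v^3+\cdots,\qquad K_L^{\rm NT}=L+1-\frac{L(L+1)}{\sqrt2\,\pi}\,v+\cdots.$$

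Near $-1$, the kernels are convergent series in $v=\sqrt{1+z}$. For $L=1$, their first odd terms are $\frac{2\sqrt2}{3\pi}v^3$ and $-\frac{\sqrt2}\pi v$. Each further layer multiplies these terms by $\alpha_0(K^{\rm GP}_{L-1}(-1))\in[\frac12,1)$.

For $L\ge2$, the leading singular term at $-1$ therefore has the same order as the one at $1$, with a nonzero coefficient of smaller absolute value. So $a_0$ and $a_1$ are positive and distinct. For $L=1$, the odd part of each kernel is linear, so $a_1=0<a_0$. In both cases the kernels are admissible with $p=2$. ∎
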